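# The Determinant Penalty of Pseudo-Reversible Normalizing Flows Removes Exactly One Folding Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-reversible normalizing flow replaces invertibility by two penalties, one on the reconstruction error and one on a Jacobian determinant. We determine what the second penalty contributes. Consider single-hidden-layer networks of width $m$, output dimension $s$, and penalty weight $\lambda\ge(1+\zeta)\log m$ with $\zeta>0$. We prove that the optimal population loss lies below the loss of an exact flow by $(s-1)\log(1+m/\sqrt\lambda)$. The error in this formula is bounded for ReLU networks and doubly logarithmic in the weight bound for tanh networks. Without the determinant penalty, the factor $s-1$ becomes $s$. With a penalty on the full Jacobian matrix and $\lambda\ge C\log m$, it becomes $0$. For $s\ge2$ and $\lambda\ll m^2$, every near-minimizer among ReLU networks stays a fixed Kullback–Leibler distance from the target. The proof combines a folding construction with a local bound on the topological degree of a network.

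## 1. Introduction

Uncertainty quantification often requires many samples from the conditional distributions of an expensive physical model. A conditional generative model can supply them after a single training run. The resulting estimates can be trusted to the extent that a low training loss implies an accurate sampler.

For exactly invertible flows this implication is automatic, because the loss is an entropy plus a Kullback–Leibler (KL) divergence. The pseudo-reversible normalizing flow (PR-NF) of Yang et al. [11, 12] instead uses two unconstrained networks, an encoder $h$ and a decoder $g$. It penalizes the reconstruction error and also the quantity $|\det J_g\det J_h-1|$. The analysis in [11, 12] concerns the existence of accurate networks and works with $h^{-1}$ and $g^{-1}$. It does not address whether the penalties make a minimizer invertible.

A non-injective map is known to inflate the change-of-variables likelihood. The excess is Ruelle's folding entropy [9], which Geiger and Kubin [5] bound by the logarithm of the number of preimages. Cochran, Stokes and Veerapaneni [2] give a bound of the same form for variational free energies. For a ReLU encoder such bounds give $s\log m+O(1)$, whatever the penalties. Draxler et al. [3] study free-form flows, which use only the reconstruction penalty. They characterize the optimum among invertible encoders and find a critical penalty weight for targets with disconnected support. There is reason to expect more from a determinant penalty, since a positive determinant implies injectivity under suitable boundary conditions [1], [2, Proposition 2]. However, those results do not apply to a penalty that is only small on average.

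In this work we ask how much folding the determinant penalty prevents. The answer is that it prevents folding in one of the $s$ directions. Up to lower-order terms,

$$
\inf\mathcal L=H(Y|X)-\nu\log\big(1+m/\sqrt\lambda\big),
$$

where $\nu=s$ without the determinant penalty and $\nu=s-1$ with it (Theorem 4.5). For ReLU networks, a weight of order $\log m$ therefore keeps the gap bounded when $s=1$, whereas order $m^2$ is necessary when $s\ge2$. Below that order, minimizing the loss forces an inaccurate sampler (Theorem 4.7). These results concern global optimization of the population loss. They make no claim about the networks that a particular optimizer finds.

Section 2 states the problem. Section 3 constructs the folded flows. Section 4 proves the matching lower bound and its consequence for the KL divergence. Section 5 evaluates the construction on a benchmark of [12], and Section 6 concludes.

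## 2. Problem setting

Let $W=(X,Y)\in\mathbb R^d\times\mathbb R^s$ have density $p$. The encoder $h(x,y)$ and decoder $g(x,z)$ take values in $\mathbb R^s$, and $J_h,J_g$ denote their Jacobians in the second argument. The surrogate is $\widehat W=(X,\widehat Y)$ with $\widehat Y=g(X,Z)$. Here $Z$ is independent of $X$ and has the standard normal density $\phi$. Put

$$
T(x,y)=g(x,h(x,y)),\qquad M(x,y)=J_g(x,h(x,y))\,J_h(x,y).
$$

The population loss is $\mathcal L=\mathcal L_1+\lambda\mathcal L_2$, where

$$
\mathcal L_1=-\mathbb E\log\big[\phi(h)\,|\det J_h|\big],\qquad 
\mathcal L_2=\mathbb E\big[\,|Y-T|^2+\Pi(M)\big],
$$

and all functions are evaluated at $W$. We compare three penalties and attach an integer $\nu$ to each.

| Case | $\Pi(M)$ | $\nu$ | Origin |
|---|---|---|---|
| (N) | $0$ | $s$ | reconstruction only, as in [3] |
| (D) | $\lvert\det M-1\rvert$ | $s-1$ | the PR-NF loss [11, 12] |
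| (F) | $\lVert M-I\rVert_F$ | $0$ | similar to a regularizer mentioned in [3] |

We write $\Lambda=\nu\log(1+m/\sqrt\lambda)$, and always assume $m\ge\max(3,2s)$ and $\lambda\ge1$. Both networks have the form

$$
w\mapsto\theta_0+\sum_{j=1}^m\theta_j\,\psi(v_j\cdot w+v_{j0}),\qquad\theta_j\in\mathbb R^s. \tag{2.1}
$$

We treat two classes, each with an error scale $\Theta$.

- **ReLU:** $\psi(t)=\max(t,0)$, the parameters are arbitrary, and $\Theta=1$.
- **Tanh:** $\psi=\tanh$, every parameter has absolute value at most $B$, where $B\ge(2m\lambda)^{13}$, and $\Theta=\log\log B$.

**Assumption 2.1.** The density $p$ is supported on $\mathcal D=\mathcal D_X\times\mathcal D_Y$, where each factor is a whole Euclidean space or the unit cube. On $\mathcal D$ it is positive and $C^1$, and for some $A\ge1$,

$$
p(w)\le Ae^{-|w|^2/A},\qquad|\nabla\log p(w)|\le A(1+|w|)^A .
$$

This covers $Y=f(X)+\varepsilon$ with a uniform prior on the unit cube, $f\in C^1$, and nondegenerate Gaussian or Gaussian-mixture noise. The assumption is symmetric in $X$ and $Y$. All results therefore hold for inverse propagation too, with $d$ in place of $s$.

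The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $p$ and on the margin $\zeta$ introduced in Section 4. The conditional differential entropy $H(Y|X)$ is finite. The Gaussian bound on $p$ also gives

$$
\mathbb P(W\in\Gamma)\le C\delta \tag{2.2}
$$

whenever every section $\Gamma_x$ lies in a slab of width $\delta$, or has volume at most $\delta$.

### 2.1. Challenges caused by folding

We use the area formula [4]. For a Lipschitz map $F:\mathbb R^s\to\mathbb R^s$ and a nonnegative or integrable function $u$, it states that

$$
\int u\,|\det J_F|\,dy=\int\sum_{y\in F^{-1}(z)}u(y)\,dz .
$$

If $h(x,\cdot)$ is injective, then $\phi(h)|\det J_h|$ has mass at most one. Hence $\mathcal L\ge H(Y|X)$, with equality for an exact flow. An encoder that is $N$-to-one can instead gain $\log N$.

The reconstruction penalty only asks the preimages of a point to lie within about $\lambda^{-1/2}$ of one another. The determinant penalty looks stronger, because a fold reverses orientation. However, it sees $\det J_h$ only after multiplication by $\det J_g$. We must determine how many reversals can be hidden where the decoder is degenerate.

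## 3. The folded PR-NF

In this section we construct networks whose loss is at most $-\Lambda+C$. Sawtooth folding is a familiar device [5, 7]. The additional ingredient is to use one coordinate to carry every reversal into the region where the decoder saturates.

### 3.1. The architecture of the folded model

Partition $[-R,R]$ into finitely many intervals, called blocks, and cut each block into $k$ equal pieces. Let $\mathcal C$ be the set of endpoints of pieces, and let $\mathcal C_0\subset\mathcal C$ be the set of endpoints of blocks.

Let $a_0$ map each piece affinely and increasingly onto its block. Let $c_0$ contract each block by the factor $1/k$ about its midpoint. For $\pm t>R$, put $a_0(t)=\pm R+k(t\mp R)$ and $c_0=a_0^{-1}$. Away from the endpoints,

$$
a_0(t)=kt+\sum_{u\in\mathcal C\setminus\mathcal C_0}\alpha_u\operatorname{sgn}(t-u),\qquad 
c_0(z)=\frac zk+\sum_{u\in\mathcal C_0}\beta_u\operatorname{sgn}(z-u),
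$$

with $\sum|\alpha_u|\le kR$ and $\sum|\beta_u|\le R$. The map $c_0\circ a_0$ translates each piece within its block and is the identity outside $[-R,R]$.

Let $h^0$ and $T^0$ apply $a_0$ and $c_0\circ a_0$, respectively, to the first $\nu$ coordinates and leave the others unchanged. These maps are discontinuous, so we next replace them by networks.

Fix $V\ge\max(2,k,R,|\mathcal C|)$ and put $\delta=V^{-10}$. In the tanh class, let $\sigma=\tanh$ and $\ell(t)=\tanh(\delta t)/\delta$. In the ReLU class, let $\sigma(t)=\max(-1,\min(1,t))$ and $\ell(t)=t$, each of which needs two neurons. For $\tau\in[0,V^{-12}]$ define

$$
\begin{aligned}
a(t)&=(k+\tau)\ell(t)+\sum_u\alpha_u\,\sigma\big(V(t-u)/\delta\big),\\
c(z)&=\ell(z)/k+\sum_u\beta_u\,\sigma\big(V(z-u)/\delta\big),\\
b(t)&=\sum_{u\in\mathcal C}\Big[\sigma\big(V(t-u+2\delta)/\delta\big)-\sigma\big(V(t-u-2\delta)/\delta\big)\Big].
\end{aligned}
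$$

The encoder and decoder are

$$
\begin{aligned}
h_i&=a(y_i), & g_i&=c(z_i) && (i\le\nu),\\
h_i&=\ell(y_i)+V^3\sum_{j\le\nu}b(y_j),\quad & g_i&=V^2\sigma(z_i/V^2) && (i>\nu).
\end{aligned} \tag{3.1}
$$

Each has at most $2s+6\nu|\mathcal C|$ neurons. In the tanh class all parameters are bounded by $V^{13}$.

### 3.2. The loss function of the folded model

**Lemma 3.1.** *In each of the three cases there is a $\tau$ for which the pair (3.1) satisfies*

$$
\mathcal L_1\le-\mathbb E\log\phi(h^0)-\nu\log k+\frac CV,\qquad
\mathbb E|Y-T|^2\le\mathbb E|Y-T^0|^2+\frac CV,\qquad
\mathbb E\,\Pi(M)\le\frac CV .
$$

*The pair with no folded coordinates satisfies the last bound for all three penalties.*

*Proof.* Both choices of $\sigma$ are odd, nondecreasing, $1$-Lipschitz and bounded by $1$. They satisfy

$$
|\sigma(t)-t|\le|t|^3,\qquad|\sigma'(t)-1|\le t^2,\qquad|\sigma(t)-\operatorname{sgn}t|+\sigma'(t)\le10e^{-2|t|}.
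$$

Suppose first that $V$ is large. For $|t|\le V$ we have $|a(t)|\le3V^2$ and $|c(a(t))|\le4V^2$. If also $\operatorname{dist}(t,\mathcal C)\ge\delta$, then

$$
a-a_0,\quad a'/k-1,\quad c\circ a-c_0\circ a_0,\quad(c\circ a)'-1\quad\text{are all }O(V^{-11}). \tag{3.2}
$$

The first two estimates follow directly from the bounds on $\sigma$. For the last two, note that $\operatorname{dist}(a_0(t),\mathcal C_0)=k\operatorname{dist}(t,\mathcal C)\ge\delta$. Thus $a(t)$ and $a_0(t)$ lie in the same component of $\mathbb R\setminus\mathcal C_0$, at distance at least $\delta/2$ from its ends. The steps in $c$ and their derivatives then contribute errors $O(V^Ce^{-V})$, and $\ell$ contributes $O(V^6\delta^2)$.

We now split $\mathbb R^s$ into three regions.

*The bulk.* Here $|y|\le V$ and $\operatorname{dist}(y_j,\mathcal C)\ge3\delta$ for all $j\le\nu$, so each $b(y_j)$ is exponentially small. For $i>\nu$ we obtain

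$$
h_i-y_i=O(V^{-11}),\qquad T_i-y_i=O(V^{-1}),\qquad M_{ii}=1+O(V^{-2}).
$$

The matrices $J_h$ and $M$ are triangular, and they are diagonal if $\nu=0$. By (3.2), the three integrands are within $O(1/V)$ of $-\log\phi(h^0)-\nu\log k$, of $|y-T^0|^2$, and of $0$, respectively.

*The seams.* These are the remaining points with $|y|\le V$. By (2.2) they have probability $O(V^{-9})$. Since $0\le b\le2V$, we have $|h|^2+|y-T|^2=O(V^8)$ there, so these terms contribute $O(1/V)$.

Case (N) has no Jacobian penalty and case (F) has no seams. In case (D),

$$
\det M=\sigma'(h_s/V^2)\,\ell'(y_s)\prod_{j<s}(c\circ a)'(y_j).
$$

If $\operatorname{dist}(y_j,\mathcal C)\ge\delta$ for all $j<s$, this is bounded by (3.2). Otherwise some $b(y_j)\ge2\sigma(V)\ge1$, and so $h_s/V^2\ge V-1$. The first factor is then $O(e^{-2V})$, while the others are at most $V^C$. Hence $\det M$ is bounded on the seams.

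*The tail.* The quantities $|h|^2$, $|y-T|^2$ and $\Pi(M)$ are everywhere at most $V^C(1+|y|^2)$. Their contribution from $|y|>V$ is therefore $O(1/V)$.

It remains to control $-\log|\det J_h|$ outside the bulk, where $a'$ may vanish. For every real $\xi$ and $\upsilon>0$ we have $\upsilon^{-1}\int_0^\upsilon\log|\xi+\tau|\,d\tau\ge\log(\upsilon/2e)$. Since $\ell'(t)\ge e^{-2|t|}$, the average of $-\log|a'(t)|$ over $\tau\in[0,V^{-12}]$ is at most $C(\log V+|t|)$. By Fubini's theorem, some $\tau$ makes the contribution of the seams and the tail at most $C/V$.

The three comparison integrands are bounded below by $-s\log V$. Extending their integrals from the bulk to the whole space therefore costs at most $C/V$. Finally, if $V$ is below a fixed constant, the bounds used on the tail apply everywhere and give the claim. ∎

### 3.3. The cost in neurons

**Proposition 3.2.** *Let $\lambda\ge\log m$. In each case, and in both network classes, there is a pair of width $m$ with $\mathcal L_1\le-\Lambda+C$ and $\lambda\mathcal L_2\le C$.*

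*Proof.* Put $n=\lceil\sqrt\lambda\rceil\ge2$, $k=\lfloor m/(14sn)\rfloor$ and $V=2m\lambda$. If $k=0$, then $\Lambda\le C$, and we use the pair with no folded coordinates.

Otherwise $1+m/\sqrt\lambda\le57sk$. Take the block endpoints $\pm\big((n/j)^2-1\big)$ for $1\le j\le n$. Then $R=n^2-1\le V$ and $|\mathcal C|\le2nk$, so the width is at most $14snk\le m$.

The block containing $t$ has length at most $8(1+|t|)^{3/2}/n$. Therefore $\lambda\mathbb E|Y-T^0|^2\le C$. The same length bounds $|a_0(t)-t|$ for $|t|\le R$. For $|t|>R$ we have $k\le m\le e^\lambda\le e^{|t|+1}$, and so $|a_0(t)|\le|t|e^{|t|+1}$. Hence $\mathbb E|h^0|^2\le C$, and Lemma 3.1 applies. ∎

These networks do not even read the conditioning variable $x$. Moreover, increasing $V$ sends the determinant penalty to zero without adding neurons. In the ReLU class, giving that penalty its own larger weight would therefore leave Proposition 3.2 unchanged.

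## 4. Analysis of the minimizers

We now show that no pair does substantially better. Lemma 4.1 counts preimages with and without signs. Lemma 4.2 shows that the penalty pays for any excess of unsigned over signed preimages. Lemmas 4.3 and 4.4 turn these counts into the lower bound in Theorem 4.5, and Theorem 4.7 treats the sampler.

### 4.1. Local multiplicity of the encoder

An encoder *of order $q$* has the form (2.1), with $\psi$ Lipschitz and piecewise polynomial of degree at most $q$, with at most two knots. A ReLU encoder has order $1$. In Lemmas 4.1–4.3, $h$ has order $q\ge1$ and $g$ is a network. We assume that $g$ is smooth, or that $\det J_h\ne0$ almost everywhere on $\mathcal D$. In either situation $M$ is almost everywhere the $y$-Jacobian of $T$.

For fixed $x$, the knots determine at most $2m$ hyperplanes in $\mathbb R^s$. Tile $\mathcal D_Y$ by a grid of closed cubes $Q$ of side $r=1/\lceil\sqrt\lambda\rceil$. Let $n_Q=n_Q(x)$ be the number of these hyperplanes that meet $Q$, and put

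$$
K_Q=1+n_Q+m/\sqrt\lambda\le4m .
$$

Call $y$ *regular* if it avoids the hyperplanes and the cube boundaries, and $\det J_h(x,y)\neq0$. Let $N_Q(z)$ be the number of regular $y\in Q$ with $h(x,y)=z$. Let $\deg_Q(z)$ be the sum of $\operatorname{sgn}\det J_h$ over these points.

**Lemma 4.1.** *We have $N_Q\le(qK_Q)^s$ everywhere, and $|\deg_Q|\le2s(qK_Q)^{s-1}$ almost everywhere.*

*Proof.* An arrangement of $n$ hyperplanes in $\mathbb R^j$ has at most $\sum_{i\le j}\binom ni\le(1+n)^j$ cells. By Bézout's theorem, $j$ polynomial equations of degree at most $q$ in $j$ unknowns have at most $q^j$ nondegenerate solutions. Taking $j=s$ gives the first bound.

Write $z=(z',z_s)$ and $h=(h',h_s)$. For $\chi\in C_c^\infty(\mathbb R^s)$ put

$$
\Psi(z)=\int_{-\infty}^{z_s}\chi(z',t)\,dt,\qquad\overline\Psi(z')=\int|\chi(z',t)|\,dt .
$$

Apply Stokes' theorem on each cell of $Q$. The interior faces cancel because $h$ is continuous. Together with the area formula, this gives

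$$
\int\chi\deg_Q\,dz=\int_Q\chi(h)\det J_h\,dy=\pm\int_{\partial Q}\Psi(h)\,dh_1\wedge\dots\wedge dh_{s-1}.
$$

On each of the $2s$ facets, the count with $j=s-1$ applies to $h'$. Since $|\Psi(h)|\le\overline\Psi(h')$, the area formula bounds the integral over that facet by

$$
(qK_Q)^{s-1}\int\overline\Psi\,dz'=(qK_Q)^{s-1}\|\chi\|_{L^1}.
$$

For $s=1$ the facets are points and this bound is immediate. As $\chi$ is arbitrary, the second claim follows. ∎

**Lemma 4.2.** *There is a constant $\kappa\ge1$, equal to $1$ in cases (N) and (D) and depending only on $s$ in case (F), with the following property. For every $\zeta>0$ there is a measurable $\Omega\subset\mathcal D$ such that:*

1. *for all $x,Q,z$, at most $Cq^sK_Q^\nu$ regular preimages of $z$ in $Q$ lie outside $\Omega_x$;*
2. *$(s-\nu)\,\mathbb P(W\in\Omega)\le(1+\zeta/2)\,\kappa\,\mathbb E\,\Pi(M)+C/\lambda$.*

*Proof.* In case (N), take $\Omega=\emptyset$.

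In the other cases put $\gamma=\zeta/(4+\zeta)$. Call $(x,Q)$ *flat* if $\inf_Qp(x,\cdot)\ge(1-\gamma/2)\sup_Qp(x,\cdot)$. The oscillation of $\log p(X,\cdot)$ on the cube containing $Y$ is at most $Cr(1+|W|)^A$. By Chebyshev's inequality, this cube fails to be flat with probability at most $Cr^2\le C/\lambda$. Put all cubes that are not flat into $\Omega$, and fix a flat $(x,Q)$.

*Case (D).* Let $G=\{z:N_Q(z)>(4s/\gamma)(qK_Q)^{s-1}\}$. Add to $\Omega_x$ the set $U$ of regular points of $Q$ that are mapped into $G$. This gives the first claim.

By Lemma 4.1, $|\deg_Q|\le\gamma N_Q/2$ almost everywhere on $G$. All preimages of $z$ share the factor $\det J_g(x,z)$, so the area formula gives

$$
\Big|\int_U\det M\,dy\Big|=\Big|\int_G\det J_g\,\deg_Q\,dz\Big|\le\frac\gamma2\int_G|\det J_g|\,N_Q\,dz=\frac\gamma2\int_U|\det M|\,dy .
$$

Flatness gives $0\le p-\inf_Qp\le\gamma p/2$. It follows that $|\int_Up\det M|\le\gamma\int_Up\,|\det M|$. Therefore

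$$
\int_Up\le\int_Up\,|1-\det M|+\gamma\int_Up\,|\det M|\le(1+\gamma)\int_Up\,\Pi(M)+\gamma\int_Up .
$$

Since $(1+\gamma)/(1-\gamma)=1+\zeta/2$, summing over $Q$ and integrating over $x$ proves the second claim.

*Case (F).* Let $u(y)=T(x,y)-y$, and let $u^*$ be the Hardy–Littlewood maximal function of $\mathbf 1_Q\|\nabla u\|_F$. A Lipschitz map on a cube satisfies the pointwise inequality [6]

$$
|u(y)-u(y')|\le C_s|y-y'|\,\big(u^*(y)+u^*(y')\big),\qquad y,y'\in Q .
$$

Add to $\Omega_x$ the points of $Q$ where $u^*>1/(4C_s)$. On the rest of $Q$ the map $u$ is $\frac12$-Lipschitz, so $T$, and hence $h$, is injective there. By the weak $(1,1)$ maximal inequality, the added set has volume at most $C_s'\int_Q\Pi(M)\,dy$. The density varies by at most a factor of $2$ on a flat cube, so $\kappa=\max(1,2sC_s')$ suffices. ∎

### 4.2. The optimal value of the loss function

We restore a normalized likelihood by dividing unit mass among the preimages of each latent point, as is done for surjective flows in [8].

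**Lemma 4.3.** *Let $\lambda\ge(1+\zeta)\kappa\log m$ and $\eta=\zeta/(2+2\zeta)$. There is a function $\omega:\mathcal D\to(0,e^{-\Lambda}]$ such that $\rho=\omega\,\phi(h)|\det J_h|$ satisfies*

$$
\int_{\mathcal D_Y}\rho(x,y)\,\mathbf 1_G(h(x,y))\,dy\le\int_G\phi\,dz \tag{4.1}
$$

*for all $x$ and all Borel sets $G$, and*

$$
\mathbb E\log(1/\omega)\le\Lambda+(1-\eta)\lambda\mathcal L_2+s\log q+C. \tag{4.2}
$$

*Proof.* For $y\in Q$ set

$$
\omega=\frac{\exp\big(-\tfrac\lambda2\operatorname{dist}(T,Q)^2\big)}{C_1q^s}\times
\begin{cases}K_Q^{-\nu}&\text{outside }\Omega,\\K_Q^{-s}&\text{on }\Omega.\end{cases}
$$

All preimages of $z$ have the same value $T=g(x,z)$. Since $r\sqrt\lambda\ge1/2$, the sum of the exponential factor over all cubes is bounded. By Lemmas 4.1 and 4.2, a large constant $C_1\ge1$ makes the sum of $\omega$ over the regular preimages of $z$ at most one. The area formula then gives (4.1). Also, $\omega\le K_Q^{-\nu}\le e^{-\Lambda}$.

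A hyperplane meets the cube containing $Y$ only if $Y$ is within $r\sqrt s$ of it. For that cube, (2.2) gives $\mathbb En_Q\le Cmr$. Jensen's inequality then gives $\nu\,\mathbb E\log K_Q\le\Lambda+C$. Since $\operatorname{dist}(T,Q)\le|T-Y|$,

$$
\mathbb E\log(1/\omega)\le C+s\log q+\Lambda+\frac\lambda2\mathbb E|Y-T|^2+(s-\nu)\,\mathbb P(W\in\Omega)\log(4m).
$$

By Lemma 4.2 and the hypothesis on $\lambda$, the last term is at most $(1-\eta)\lambda\,\mathbb E\,\Pi(M)+C$. As $\eta\le1/2$, this proves (4.2). ∎

The next lemma brings tanh networks within the scope of Lemma 4.3.

**Lemma 4.4.** *For every pair $(h,g)$ in the tanh class, there is an encoder $\tilde h$ of order $q\le C\log^2B$ such that*

$$
\phi(h)|\det J_h|\le\phi(\tilde h)|\det J_{\tilde h}|+1\ \text{ a.e.},\qquad
\lambda\mathcal L_2(\tilde h,g)\le\lambda\mathcal L_2(h,g)+1 .
$$

*Proof.* We use Bernstein's theorem [10, Theorem 8.2]. Suppose a function is analytic and bounded by $M_0$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. Then on $[-1,1]$ it is within $2M_0\varrho^{-j}/(\varrho-1)$ of a polynomial of degree $j$.

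Let $L\ge1$. Since $|\tanh'|\le4$ on the strip $|\operatorname{Im}t|\le1$, the theorem applies to $\tanh'(L\,\cdot)$ with $\varrho=1+1/L$. It gives a polynomial $P$ of degree $\lceil3L^2\rceil$ with $|P-\tanh'|\le8Le^{-2L}$ on $[-L,L]$. The function $\psi(t)=\int_0^tP\,\mathbf 1_{[-L,L]}$ has two knots and satisfies

$$
|\psi-\tanh|+|\psi'-\tanh'|\le Ce^{-L}\quad\text{almost everywhere on }\mathbb R .
$$

Let $\tilde h$ be obtained from $h$ by replacing $\tanh$ with $\psi$.

The networks $h,g$ and their first two derivatives are bounded by $B^C$. The replacement therefore changes $\phi(h)|\det J_h|$ and $\Pi(M)$ by at most $B^Ce^{-L}$. It changes $|y-T|^2$ by at most $B^Ce^{-L}(1+|y|)$. Since $\lambda\le B$, it suffices to take $L$ to be a large multiple of $\log B$. ∎

**Theorem 4.5.** *Let Assumption 2.1 hold, let $\zeta>0$, and let $\lambda\ge(1+\zeta)\kappa\log m$. In both network classes,*

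$$
\Big|\inf_{h,g}\mathcal L-H(Y|X)+\nu\log\Big(1+\frac m{\sqrt\lambda}\Big)\Big|\le C\Theta,
$$

*where $\nu=s,\ s-1,\ 0$ in cases (N), (D), (F), respectively.*

*Proof.* Proposition 3.2 gives the upper bound on the infimum.

For the lower bound, take a pair with finite loss. In the ReLU class, finiteness forces $\det J_h\ne0$ almost everywhere on $\mathcal D$, and we put $\tilde h=h$. In the tanh class we take $\tilde h$ from Lemma 4.4. Apply Lemma 4.3 to $(\tilde h,g)$ and define

$$
\bar\rho(x,y)=\tfrac12\big(\rho(x,y)+e^{-\Lambda}\phi(y)\big),\qquad
\mathcal R=\mathbb E\log\frac{p(Y|X)}{\bar\rho(W)} .
$$

By (4.1), $\bar\rho(x,\cdot)$ has mass at most one, so $\mathcal R\ge0$. Since $\omega\le e^{-\Lambda}$ and $\phi\le1$,

$$
\phi(h)|\det J_h|\le\frac{\rho+\omega}{\omega}\le\frac{2\bar\rho}{\omega\,\phi(y)} .
$$

Taking logarithms and expectations, and using (4.2) and Lemma 4.4, we obtain

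$$
\mathcal L(h,g)\ge H(Y|X)-\Lambda-C\Theta+\mathcal R+\eta\lambda\mathcal L_2(\tilde h,g). \tag{4.3}
$$

The last two terms are nonnegative. ∎

**Remark 4.6.** In case (D), the factor $1+\zeta$ cannot be replaced by any $\vartheta\in(0,1)$. Take the ReLU encoder that Proposition 3.2 provides for case (N) with weight $\log m$, and pair it with $g=0$. At $\lambda=\vartheta\log m$, its PR-NF loss is at most

$$
-\big(s-\vartheta(1+\mathbb E|Y|^2)-o(1)\big)\log m .
$$

This violates the formula for every target with $\mathbb E|Y|^2<1/\vartheta-1$.

### 4.3. Non-convergence of the KL divergence

A low loss could conceivably coexist with a good decoder. The remainder terms in (4.3) show that every near-minimizer instead has a decoder that compresses part of the latent distribution into a very small set.

**Theorem 4.7.** *Consider the PR-NF loss (D) with $s\ge2$, under the hypotheses of Theorem 4.5. There is a constant $C_0$ such that the following holds when $\Lambda\ge C_0\Theta$. For every pair with $\mathcal L\le\inf\mathcal L+1$, there is a compact set $\Gamma$ with*

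$$
\mathbb P(W\in\Gamma)\le e^{C\Theta}\big(\sqrt\lambda/m\big)^{s-1},\qquad
\mathbb P(\widehat W\in\Gamma)\ge e^{-C\Theta}. \tag{4.4}
$$

*In particular, in the ReLU class there is a constant $c_*>0$, depending only on $p$ and $\zeta$, such that every such pair satisfies*

$$
\mathbb E\,D_{\rm KL}\big(p_{Y|X}\,\|\,p_{\widehat Y|X}\big)\ge c_*
\qquad\text{whenever }(1+\zeta)\log m\le\lambda\le c_*m^2 .
$$

*In the tanh class, $1+\chi^2(p_{\widehat W}\|p_W)\ge(m/\sqrt\lambda)^{s-1}(\log B)^{-C}$.*

*Proof.* By (4.3) and Proposition 3.2, we have $\mathcal R\le C\Theta$ and $\mathcal L_2(\tilde h,g)\le C\Theta$. Let $\tilde M$ be the matrix $M$ of the pair $(\tilde h,g)$. By Markov's inequality, the set

$$
S=\{w\in\mathcal D:\ |y|\le C,\ |\det\tilde M|\le C\Theta\}
$$

has probability at least $1/2$ when $C$ is large.

Regard $\rho$ and $\bar\rho$ as measures by integrating against $p_X(x)\,dx\,dy$. The log-sum inequality on $S$ and its complement gives

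$$
\mathcal R\ge\tfrac12\log\big(1/\bar\rho(S)\big)-\log2 .
$$

Hence $\bar\rho(S)\ge2\mu$, where $\mu=e^{-C\Theta}$. For $C_0$ large, it follows that $\rho(S)\ge4\mu-e^{-\Lambda}\ge3\mu$.

We remove two subsets of $S$. Since $\rho\le e^{-\Lambda}|\det J_{\tilde h}|$ and $|y|\le C$ on $S$, the subset where $|\det J_{\tilde h}|<\mu e^\Lambda/C'$ has mass at most $\mu$ for a large constant $C'$. By (4.1) and Markov's inequality, the subset where $|\tilde h|^2>s/\mu$ also has mass at most $\mu$.

What remains has mass at least $\mu$, and $(x,y)\mapsto(x,\tilde h)$ maps it into

$$
G=\big\{(x,z):\ |z|^2\le s/\mu,\ \ |\det J_g(x,z)|\le C\Theta e^{-\Lambda}/\mu\big\}.
$$

By (4.1), $\mathbb P((X,Z)\in G)\ge\mu$. Choose a compact subset of $G$ of probability at least $\mu/2$, and let $\Gamma$ be its image under $(x,z)\mapsto(x,g(x,z))$. Then $\mathbb P(\widehat W\in\Gamma)\ge\mu/2$. By the area formula, every section of $\Gamma$ has volume at most $C\Theta\mu^{-1-s/2}e^{-\Lambda}$. Together with (2.2), this proves (4.4).

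The variables $W$ and $\widehat W$ have the same $X$-marginal, so the mean conditional KL divergence equals $D_{\rm KL}(p_W\|p_{\widehat W})$. The ReLU claim now follows from (4.4) and Pinsker's inequality. The tanh claim follows from $1+\chi^2\ge\mathbb P(\widehat W\in\Gamma)^2/\mathbb P(W\in\Gamma)$. ∎

## 5. An explicit example

The constants above depend on the target, so we check that the effect occurs at practical sizes. The following is a calculation and involves no training. Section 5.2 of [12] considers

$$
Y=\mathbf AX+\varepsilon,\qquad X\in[0,1]^{20},\qquad\varepsilon\sim\mathcal N(0,0.1\,I_5),
$$

with $\lambda=80$ and widths from $400$ to $1000$.

Apply (3.1) with tanh neurons and $\nu=4$ to the standardized noise $\xi=(y-\mathbf Ax)/\sqrt{0.1}$. Use $k=2$ and sixteen blocks of length $1/2$ in $[-4,4]$. The decoder outputs $\ell(\mathbf Ax)+\sqrt{0.1}\,g(z)$, with $\ell$ applied coordinatewise. The encoder has $4(1+16+66)+1=333$ neurons, and the decoder has $78$.

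The map $c_0\circ a_0$ moves points by at most $1/8$. The difference $\Delta(t)=a_0(t)-t$ equals $t$ minus the nearest block endpoint. Gaussian integration by parts gives

$$
\mathbb E[\xi_1\Delta(\xi_1)]=1-\tfrac12\sum_u\phi(u)<10^{-4},
$$

where $u$ runs over the block midpoints. Also $\mathbb E\Delta(\xi_1)^2<1/16+10^{-5}$. Hence $\frac12\mathbb E[a_0(\xi_1)^2-\xi_1^2]<0.032$, and Lemma 3.1 yields

$$
\limsup_{V\to\infty}\big(\mathcal L-H(Y|X)\big)\le4\Big(0.032-\log2+\frac{80\cdot0.1}{64}\Big)<-2.1 .
$$

For large $V$, this pair therefore beats every pair with an injective encoder by more than two nats, while its determinant penalty tends to zero.

Its sampler is far from the target. Let $U$ be the union of the middle halves of the blocks. For large $V$, all four folded coordinates of the standardized sample lie in $U$ with probability above $0.999$. For the true noise, comparing each inner quarter of a block with the adjacent outer quarter gives

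$$
2\,\mathbb P(\xi_1\in U)-1\le\tfrac18\int|\phi'|<0.1 .
$$

The total variation distance thus exceeds $0.999-0.55^4>0.9$. This does not conflict with the accurate results reported in [12]. It shows that an exact flow is not a global minimizer of the loss at those settings.

## 6. Conclusion

The determinant penalty lowers the number of directions in which a PR-NF encoder can fold from $s$ to $s-1$. It charges only for preimages in excess of the local degree, and that degree is determined on a boundary of dimension $s-1$. The penalty is therefore effective for scalar outputs. For vector outputs, it leaves the required order of $\lambda$ at $m^2$ in the ReLU class. Penalizing $J_gJ_h-I$, which uses the same two Jacobians, reduces the gap to $O(\Theta)$ in every dimension at a weight of order $\log m$.

For tanh networks, our lower bound loses an additive term of order $\log\log B$. For this reason, the conclusion for their near-minimizers is stated in $\chi^2$ divergence and not in KL divergence. Removing that term, and treating deeper networks, remain open.
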